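# Distribution-Free Robust Linear Regression with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to predict as well as the best linear function in $\mathbb R^d$ when the covariates are arbitrary and the response satisfies only $\mathbb E[Y^2\mid X]\le m^2$. The best known high-probability bound on the excess risk is of order $m^2(d\log(n/d)+\log(1/\delta))/n$. It comes from an estimator that needs $m$ and has no known efficient implementation. We give an estimator that attains the optimal rate $m^2(d+\log(1/\delta))/n$ in time polynomial in $n$, $d$ and $1/\delta$. If each response is corrupted with probability $\varepsilon$, the bound grows by an unavoidable term $m^2\varepsilon$. A variant needs no knowledge of $m$ and pays only an additive $m^2\log\log n/n$. Under the noisy $K$-XOR assumption, we also show that neither our rate nor the earlier one is attainable in time polynomial in $n$, $d$ and $\log(1/\delta)$. The estimator resembles a filter-and-threshold design from corruption-tolerant $Q$-learning.

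## 1 Introduction

Most high-probability guarantees for linear regression restrict the covariates, through a bound on their norm, a moment equivalence, or a small-ball condition. Such conditions can fail badly for indicator, polynomial or learned features, where rare inputs have very large leverage. It is therefore natural to ask what is possible with no condition on the covariates.

Mourtada, Vaškevičius and Zhivotovskiy (2022) showed that a bound $\mathbb E[Y^2\mid X]\le m^2$ is the right assumption for this question. Under it, they constructed a nonlinear predictor whose excess risk over the best linear function is

$$O\Big(m^2\,\frac{d\log(n/d)+\log(1/\delta)}{n}\Big)\tag{1}$$

with probability $1-\delta$. To our knowledge, (1) is still the best high-probability bound under this assumption alone. Their estimator searches a net of size exponential in $d$ and takes $m$ as an input. Three questions remain: (i) *Is the factor $\log(n/d)$ necessary?* (ii) *Is there an efficient estimator?* (iii) *Must $m$ be known?*

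Our corruption model comes from the work of Maity and Mitra (2025) on $Q$-learning. Their rewards have bounded mean and variance at each state-action pair, which is the assumption above for covariates that are basis vectors. They filter the rewards with a robust estimator. Because the filter can fail on rare events, they also place a threshold inside the learning recursion. When the scale of the rewards is unknown, they replace it by a polynomial in the sample size. Our estimator also has a filter and a threshold, and its scale-agnostic variant adapts their polynomial proxy. For arbitrary covariates, we obtain the following results.

• **Optimal Rates.** Theorem 2 removes the logarithm from (1) and allows corrupted responses. Theorem 3 shows that every term of the new bound is necessary.

• **An Efficient Algorithm.** Our estimator, `Robust Leaky-LS`, runs in time polynomial in $n$, $d$ and $1/\delta$. It is therefore polynomial in $n$ and $d$ whenever $\delta\ge n^{-O(1)}$.

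• **Unknown Scale.** Theorem 4 dispenses with $m$, at the price of replacing $d$ by $d+\log\log n$.

• **A Computational Limit.** Theorem 5 shows, under a standard average-case assumption, that the dependence of the running time on $1/\delta$ cannot be made polylogarithmic.

**Related Work.** Györfi et al. (2002) bounded the expected risk of truncated least squares. The optimal rate $m^2d/n$ holds in expectation for the estimator of Forster and Warmuth (2002) and for truncated least squares. However, both can have constant excess risk with constant probability (Mourtada et al., 2022). Markov's inequality does not prevent this, because a nonlinear predictor can have negative excess risk.

High-probability results for heavy tails include Audibert and Catoni (2011), Lugosi and Mendelson (2020), and Cherapanamjeri et al. (2020). All of them place conditions on the covariates. Sequential methods for bounded responses (van der Hoeven et al., 2023; Qian et al., 2024) incur logarithmic factors. Corrupted responses are studied by Chen et al. (2021) and Diakonikolas et al. (2026), and noise without a variance by Tajdini et al. (2026). Our setting assumes no linear model for the conditional mean and no bound on the norm of the covariates or the coefficients.

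## 2 Background and Problem Formulation

Let $(X,Y)\sim P$ take values in $\mathbb R^d\times\mathbb R$. Write $f^*(x)=\mathbb E[Y\mid X=x]$ and

$$R(f)=\mathbb E(f(X)-Y)^2,\qquad R^*=\inf_{\beta\in\mathbb R^d}R(\langle\beta,\cdot\rangle).$$

**Assumption 1.** For some $m>0$, $\mathbb E[Y^2\mid X]\le m^2$ almost surely.

It follows that $|f^*|\le m$. The square-integrable linear functions form a finite-dimensional subspace of $L^2(P)$, so some $g=\langle\beta^*,\cdot\rangle$ attains $R^*$.

**Adversarially Corrupted Response Model.** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$. The learner observes $X_i$ and

$$y_i=(1-B_i)Y_i+B_iz_i.\tag{2}$$

The $B_i$ are i.i.d. Bernoulli variables with known parameter $\varepsilon\in[0,1/2)$, independent of the clean data. The adversary chooses $z_i$ using private randomness and everything generated up to and including round $i$. This is the corruption model of Maity and Mitra. The setting of (1) is $\varepsilon=0$.

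**Problem 1.** Given these observations and $\delta\in(0,1)$, construct $\hat f:\mathbb R^d\to\mathbb R$ such that $R(\hat f)-R^*$ is small with probability at least $1-\delta$.

**Challenges.** First, the sample can miss directions in which $P$ has large variance. Clipping the predictions limits the damage, but covering the class of clipped linear functions produces the logarithm in (1). Second, the sample can overrepresent points of high leverage. A few such points can ruin the fit everywhere, and clipping afterwards does not repair it. Third, we need $d$ and $\log(1/\delta)$ to enter additively. Repeating a weak estimator on $\log(1/\delta)$ disjoint batches would multiply them.

**Notation.** The letters $c,C$ denote universal constants that may change from line to line. We write

$$[z]_\tau=\max\{-\tau,\min\{z,\tau\}\},\qquad o_\tau(z)=(|z|-\tau)_+,$$

and drop the subscript when $\tau=1$. For $V\succeq0$, let $\|u\|_V^2=u^\top Vu$, let $V^+$ be the pseudoinverse, and let $V^{+/2}=(V^+)^{1/2}$. We write $Ph$ for an expectation and $P_Nh$ for an average over a sample of size $N$.

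## 3 Robust Leaky Least Squares

Fix a scale $\tau\ge m$. We first describe how a candidate predictor is computed from a subsample $S$ of size $N$, with Gram matrix $V=\sum_{i\in S}X_iX_i^\top$. We then describe how subsamples are chosen and candidates combined.

• **Idea 1: Response Filtering.** We downweight responses by solving the semidefinite program

$$\max_{\omega\in[0,1]^S}\ \sum_{i\in S}\omega_i\quad\text{subject to}\quad\sum_{i\in S}\omega_iy_i^2X_iX_i^\top\preceq10\tau^2V.\tag{3}$$

Any feasible $\omega$ within $1$ of the optimum will do. Packing programs of this kind are used for robust mean estimation by Cheng et al. (2019).

• **Idea 2: Leaky Thresholding.** The filter does not protect against rare covariates. For that purpose we put a threshold inside the fitting recursion. Let $\eta=1/16$ and $\phi_\tau(z)=[z]_\tau+\eta(z-[z]_\tau)$. Starting from $\beta=0$, iterate

$$\beta\leftarrow\beta+V^+\sum_{i\in S}\big(\omega_iy_i-\phi_\tau(\langle\beta,X_i\rangle)\big)X_i.\tag{4}$$

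This is preconditioned gradient descent on the matching loss (Auer et al., 1995) of $\phi_\tau$:

$$\mathcal L(\beta)=\sum_{i\in S}\Big(\langle\beta,X_i\rangle^2-(1-\eta)\,o_\tau(\langle\beta,X_i\rangle)^2-2\omega_iy_i\langle\beta,X_i\rangle\Big).$$

Both $\mathcal L-\eta\|\cdot\|_V^2$ and $\|\cdot\|_V^2-\mathcal L$ are convex, so each step shrinks the optimality gap by a factor $1-\eta$. By (3) and Cauchy–Schwarz, the initial gap is at most $10N\tau^2/\eta$. After $O(\log N)$ steps we obtain $\hat\beta$ with $\mathcal L(\hat\beta)\le\min\mathcal L+\tau^2$. The candidate is $f_S=[\langle\hat\beta,\cdot\rangle]_\tau$.

The analysis needs $\eta$ to be small but positive. A small $\eta$ discounts predictions beyond the threshold, so the sample may overrepresent them by a constant factor. A positive $\eta$ preserves strong convexity, which removes the logarithm.

• **Idea 3: Subsampling and Aggregation.** We cut the training data into $2k$ blocks, with $k$ of order $\log(1/\delta)$, and compute a candidate from every union of $k$ blocks. Each candidate thus uses a constant fraction of the data. We compare the candidates using the trimmed mean.

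**Theorem 1** (Lugosi and Mendelson, 2021, Theorem 1; adapted to random corruption by Maity and Mitra, 2025). *Take $N$ i.i.d. copies of a real variable with mean $\mu$ and variance $\sigma^2$. Suppose each is replaced by an arbitrary value independently with probability $\varepsilon$. If $r=\varepsilon+\log(8/\delta)/N\le c$, then the trimmed mean tuned with $\varepsilon$ and $\delta$ is within $C\sigma\sqrt r$ of $\mu$ with probability at least $1-\delta$.*

Suppose we have candidates $f_1,\dots,f_M$ with known bounds $|f_i|\le\tau_i$, and $n_0$ fresh observations. Set

$$\delta_1=\frac{\delta}{8M^2},\qquad r_1=\varepsilon+\frac{\log(8/\delta_1)}{n_0},\qquad\pi_i=c_1r_1\tau_i^2,$$

where $c_1$ is a large universal constant. Let $\hat\Delta_{ij}$ be the sample average of $(f_i-f_j)^2$. Let $\hat D_{ij}$ be the trimmed mean, at confidence $\delta_1$, of the values $(f_i(X)-y)^2-(f_j(X)-y)^2$. The procedure `AGG` minimizes $\hat e\ge0$ over real numbers $\hat R_1,\dots,\hat R_M$ subject to

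$$|\hat R_i-\hat R_j-\hat D_{ij}|\le\tfrac1{40}\hat\Delta_{ij}+\tfrac14(\pi_i+\pi_j)+\hat e\qquad\text{for all }i,j.\tag{5}$$

It then returns $(f_{i_1}+f_{i_2})/2$, where

$$i_1\in\arg\min_i\{\hat R_i+\pi_i\},\qquad i_2\in\arg\min_j\big\{\hat R_j+\pi_j-\tfrac3{20}\hat\Delta_{i_1j}\big\}.$$

This is a robust, penalized version of the star algorithm of Audibert (2007). Mourtada et al. (2022) also aggregate through midpoints. Note that `AGG` does not use $m$.

**Algorithm 1** (`Robust Leaky-LS`). Input: $\tau,\varepsilon,\delta$.

1. Split the data, in order of arrival, into pilot, training and validation parts of size $n_0=\lfloor n/3\rfloor$. The pilot part is used only in Section 4.
2. Set $k=\lceil4\log(4/\delta)\rceil+3$. Cut the training part into $2k$ blocks of even size $b=2\lfloor n_0/(4k)\rfloor$.
3. For every union $S$ of $k$ blocks, compute $f_S$ from (3) and (4).
4. Apply `AGG` to these candidates on the validation part and return the result.

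**Remark 1.** Each upper bound below has the form $Cm^2r$, where $r$ is known to the learner. If $r$ exceeds a small universal constant, the algorithm returns $\hat f=0$, whose excess risk is at most $m^2$. We therefore assume throughout that $r$ is small.

### 3.1 Main Results for Robust Leaky-LS

**Theorem 2.** *Under Assumption 1 and the model (2), Algorithm 1 with $\tau=m$ satisfies, with probability at least $1-\delta$,*

$$R(\hat f)-R^*\le Cm^2\Big(\frac{d+\log(4/\delta)}{n}+\varepsilon\Big).\tag{6}$$

*Its running time is polynomial in the input size and $1/\delta$.*

**Discussion of Theorem 2.** At $\varepsilon=0$, the bound improves on (1) and answers question (i). It also gives efficiency in the usual PAC sense, since there are at most $4^k=\mathrm{poly}(1/\delta)$ candidates. For very small $\delta$, accuracy can be traded for time.

**Corollary 1.** *An estimator with running time polynomial in the input size alone satisfies (6) with $d$ replaced by $d\lceil\log(4/\delta)/\log n\rceil$.*

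**Fundamental Lower Bound.** The next statement collects standard constructions. Its $\varepsilon$ term corresponds to Theorem 3 of Maity and Mitra (2025).

**Theorem 3.** *Let $\delta\le1/4$. For every estimator, there are a distribution satisfying Assumption 1 and an adversary such that, with probability at least $\delta$,*

$$R(\hat f)-R^*\ge cm^2\min\Big\{1,\ \frac{d+\log(1/\delta)}n+\varepsilon\Big\}.$$

**Main Takeaway.** Theorems 2 and 3 determine the minimax rate for Problem 1 up to a universal constant.

**Proof Sketch of Theorem 2.** Call a measurable function $\psi(x,z)$ *admissible* if it is $1$-Lipschitz in $z$, vanishes at $z=0$, and satisfies $|\psi|\le1$. Write $\psi_u(x)=\psi(x,\langle u,x\rangle)$. The main tool is the following inequality.

**Lemma 1.** *Let $N$ be even, let $X_1,\dots,X_N$ be i.i.d. with any law on $\mathbb R^d$, and let $V=\sum_iX_iX_i^\top$. Fix an admissible $\psi$, $\lambda\in(0,1]$ and $t\ge1$. With probability at least $1-12e^{-t}$,*

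$$N\,|(P-P_N)\psi_u|\le\lambda\|u\|_V^2+C(d+t)/\lambda\qquad\text{for all }u\in\mathbb R^d.$$

The proof combines a fine bound on a typical region with a crude bound elsewhere. One half of the sample defines an ellipsoid that contains all but $O(d+t)$ points of the other half. Inside the ellipsoid we use the Lipschitz property, and outside it we use $|\psi|\le1$.

The strong convexity of $\mathcal L$ absorbs the term $\lambda\|u\|_V^2$ and the error of the filter. It remains to control how far the one fixed function $g$ overshoots the threshold on the sample. Each block has an acceptable overshoot with probability at least $3/4$, so with high probability some union of $k$ blocks does too. Appendices B and C contain the proof.

## 4 Scale-Agnostic Robust Regression

The parameter $m$ is a supremum over covariates, and it cannot be estimated uniformly from data. Following Maity and Mitra, we replace it by an envelope that is polynomial in $n$. Two changes to Algorithm 1 are needed.

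**Modification 1.** Let $t=\log(12/\delta)$ and $\kappa=\lceil2\varepsilon n_0+2t+3\rceil$. Let $q$ be the $\kappa$-th largest value of $|y_i|$ in the pilot part. If $q>0$, run step 3 at every scale $\tau=2^jq$ with $|j|\le\lceil\log_2n\rceil$.

**Modification 2.** Pass all resulting candidates to `AGG`, each with its own scale as its bound. Add the zero function, with bound $0$.

**Theorem 4.** *Under Assumption 1 and the model (2), the modified algorithm, which does not use $m$, satisfies with probability at least $1-\delta$*

$$R(\hat f)-R^*\le Cm^2\Big(\frac{d+\log(4/\delta)+\log\log(3n)}{n}+\varepsilon\Big).$$

*Its running time is polynomial in the input size and $1/\delta$.*

**Main Takeaway.** The rate is optimal whenever $d+\log(1/\delta)\ge\log\log n$. The pilot sample need not locate $m$ accurately. Either $m$ is within a factor $\sqrt n$ of $q$, or the zero predictor already meets the bound. The penalties $\pi_i$ guard against candidates whose scale is too large.

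### 4.1 A Computational Limit

We now ask whether (6) is attainable in time polynomial in $n$, $d$ and $\log(1/\delta)$. In the *noisy $K$-XOR problem*, a secret $\sigma\in\{\pm1\}^J$ is drawn uniformly. Each sample consists of $K$ distinct random indices $i_l\in[J]$, $K$ uniform signs $a_l$, and a label $Y$. In the planted case, $Y=\prod_la_l\sigma_{i_l}$, flipped independently with probability $1/10$. In the null case, $Y$ is an independent uniform sign.

**Assumption 2.** For infinitely many constants $K$, no $\mathrm{poly}(J)$-time algorithm distinguishes the two cases, with error probability tending to zero, from $J^{K/4}$ samples.

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). The known polynomial-time algorithms need about $J^{K/2}$ samples.

**Theorem 5.** *Suppose Assumption 2 holds, and fix $\alpha\in(0,1)$. No learner that trains and evaluates its predictor in polynomial time has the following guarantee: for every $d$ and every $P$ on $\{-1,0,1\}^d\times\{\pm1\}$, given $n=\lceil d/\alpha\rceil$ clean samples, $R(\hat f)-R^*\le1/10$ with probability at least $1-e^{-\alpha n}$.*

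**Main Takeaway.** For small $\alpha$, either (1) or (6) implies this guarantee. So neither bound is attainable in fully polynomial time, even for bounded and uncorrupted responses.

## 5 Conclusion and Future Work

We determined the optimal high-probability rate for distribution-free linear regression and attained it in time polynomial in $n$, $d$ and $1/\delta$. We also showed that the scale need not be known. The hardness result is conditional, and it concerns $\log(1/\delta)$ of order $d$. The best polynomial-time rate for $\log n\ll\log(1/\delta)\ll d$ remains open. We also do not know whether the $\log\log n$ term in Theorem 4 is necessary.

## A Useful Facts and Results

For $h\in[0,1]$ we have $e^h\le1+2h$ and $e^{-h}\le1-h/2$. Together with Markov's inequality, these give the following bounds.

**Lemma 2.** *If $Z$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb EZ$, then $\mathbb P(Z>2\mu+t)\le e^{-t}$ and $\mathbb P(Z<\mu/2-t)\le e^{-t}$.*

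The next lemma is a standard localization bound, written in the offset form of Liang et al. (2015).

**Lemma 3.** *Let $(\xi_i,v_i)$ be independent pairs with $v_i\in\mathbb R^d$ and $\sum_i\mathbb E\|v_i\|^2\le D$. Let $\psi$ be admissible, and put*

$$\psi_i(u)=\psi(\xi_i,\langle u,v_i\rangle),\qquad\rho(u)^2=\|u\|^2+\sum_i\mathbb E\psi_i(u)^2.$$

*Fix $\lambda\in(0,1]$ and $t\ge1$. With probability at least $1-e^{-t}$,*

$$\Big|\sum_i\big(\psi_i(u)-\mathbb E\psi_i(u)\big)\Big|\le\lambda\rho(u)^2+C(D+t)/\lambda\qquad\text{for all }u.$$

*Proof.* Let $Z(\rho)$ be the supremum of the left side over $\{u:\rho(u)\le\rho\}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb EZ(\rho)\le4\rho\sqrt D$.

We use Talagrand's inequality for independent summands (Klein and Rio, 2005). It states that a supremum $Z$ of centered sums, with summands bounded by $2$ and total variance at most $\rho^2$, satisfies $Z\le C(\mathbb EZ+\rho\sqrt x+x)$ with probability at least $1-e^{-x}$.

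For $j\ge0$, apply this with $\rho_j^2=2^jA^2(D+t)/\lambda^2$ and $x_j=t+j+1$. We have $D+x_j\le2^{j+1}(D+t)=2\lambda^2\rho_j^2/A^2$. A large universal $A$ therefore gives $Z(\rho_j)\le\lambda\rho_j^2/2$. This holds for all $j$ except with probability $\sum_je^{-x_j}\le e^{-t}$.

Given $u$, take the smallest $j$ with $\rho(u)\le\rho_j$. Then $\rho_j^2\le2\rho(u)^2+\rho_0^2$, and the claim follows. ∎

## B Analysis of the Response Filter

**Lemma 4.** *Suppose $m\le\tau=1$. Fix $S$ with $|S|=N$ and $t\ge1$, and let $s=d+t+\varepsilon N$. There is an event of probability at least $1-3e^{-t}$, determined by the clean data and the variables $B_i$ in $S$, on which*

$$\zeta=\sum_{i\in S}\big(\omega_iy_i-f^*(X_i)\big)X_i\quad\text{satisfies}\quad|\langle u,\zeta\rangle|\le C\sqrt s\,\|u\|_V\ \text{ for all }u.$$

*Proof.* Condition on the covariates. Put $Z_i=Y_iV^{+/2}X_i$ and $\tilde Z_i=y_iV^{+/2}X_i$. Assumption 1 gives $\sum_i\mathbb EZ_iZ_i^\top\preceq I$. The constraint in (3) is equivalent to $\sum_i\omega_i\tilde Z_i\tilde Z_i^\top\preceq10I$.

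**Step 1. Two uniform bounds.** Apply Lemma 3 with $v_i=Z_i$, $D=d$ and $\lambda=1$ to the functions $[z]$ and $\frac12\min\{1,z^2\}$. In both cases $\rho(u)^2\le2\|u\|^2$. By Lemma 2, at most $2\varepsilon N+t$ responses are corrupted, and each changes either sum by at most $2$. Using $|z-[z]|\le z^2$, we obtain, with probability at least $1-3e^{-t}$ and for all $u$,

$$\Big|\sum_i[\langle u,\tilde Z_i\rangle]-\sum_i\langle u,\mathbb EZ_i\rangle\Big|\le3\|u\|^2+Cs,\tag{7}$$

$$\sum_i\min\{1,\langle u,\tilde Z_i\rangle^2\}\le5\|u\|^2+Cs.\tag{8}$$

**Step 2. The filter removes little weight.** We use Gaussian rounding, as in Depersin and Lecué (2022) and Diakonikolas et al. (2020). A standard normal variable $G$ satisfies $\mathbb E\min\{1,G^2\}\ge1/2$. Also, $\min\{1,xG^2\}\ge\min\{1,x\}\min\{1,G^2\}$ for $x\ge0$. Averaging (8) over $u\sim\mathcal N(0,U)$ therefore gives

$$\sum_i\min\{1,\tilde Z_i^\top U\tilde Z_i\}-10\operatorname{tr}U\le Cs\qquad\text{for all }U\succeq0.$$

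The left side is the Lagrangian dual function for minimizing $\sum_i(1-\omega_i)$ over $[0,1]^S$ subject to $\sum_i\omega_i\tilde Z_i\tilde Z_i^\top\preceq10I$. Small positive weights are strictly feasible, so strong duality holds. The computed weights thus satisfy $\sum_i(1-\omega_i)\le Cs$.

**Step 3. Conclusion.** For $\omega\in[0,1]$ we have $|\omega z-[z]|\le\omega z^2+(1-\omega)$. Combining this with (7), feasibility and Step 2 gives

$$\Big|\Big\langle u,\sum_i(\omega_i\tilde Z_i-\mathbb EZ_i)\Big\rangle\Big|\le13\|u\|^2+Cs.$$

The sum inside the inner product equals $V^{+/2}\zeta$. Taking the supremum over $\|u\|=\sqrt s$ gives $\|V^{+/2}\zeta\|\le C\sqrt s$. Since $\zeta$ lies in the range of $V$, the lemma follows. ∎

## C Proof of Theorem 2

### Step 1: The typical region

For i.i.d. covariates, let $V_j=\sum_{i\le j}X_iX_i^\top$. With the convention $0/0=0$, define

$$\ell_j(x)=\sup_u\frac{\langle u,x\rangle^2}{\|u\|_{V_j}^2+\langle u,x\rangle^2}=x^\top(V_j+xx^\top)^+x\in[0,1].$$

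The first expression shows that $\ell_j(x)$ is non-increasing in $j$.

**Lemma 5.** *With probability at least $1-e^{-t}$, $N\,P\ell_N\le8(d+t)$.*

*Proof.* We combine a backward and a forward martingale, following Aden-Ali et al. (2023). Let $h_j=\ell_{j-1}(X_j)=X_j^\top V_j^+X_j$. All sums below run over $N/2<j\le N$.

Condition on the unordered collection $X_1,\dots,X_j$ and on $X_{j+1},\dots,X_N$. This determines $h_{j'}$ for all $j'>j$. By exchangeability, the conditional mean of $h_j$ is $\operatorname{rank}(V_j)/j\le d/j$. Integrating out the $h_j$ in increasing order of $j$ gives

$$\mathbb E\exp\Big(\sum h_j\Big)\le\exp\Big(2d\sum1/j\Big)\le e^{2d}.$$

In the forward direction, $\mathbb E[h_j\mid X_1,\dots,X_{j-1}]=P\ell_{j-1}$. Hence

$$\mathbb E\exp\Big(\sum\big(\tfrac12P\ell_{j-1}-h_j\big)\Big)\le1.$$

Cauchy–Schwarz now gives $\mathbb E\exp(\frac14\sum P\ell_{j-1})\le e^d$. By monotonicity, $\sum P\ell_{j-1}\ge\frac N2P\ell_N$. Markov's inequality completes the proof. ∎

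### Step 2: Proof of Lemma 1

Let $\Gamma(u)=N\,\mathbb E\min\{1,\langle u,X\rangle^2\}$. Condition on the first half of the sample, and write $W=V_{N/2}$ and $\ell=\ell_{N/2}$. By Lemma 5, $\frac N2P\ell\le8(d+t)$ except with probability $e^{-t}$. Define $\mathcal K=\{x:\ell(x)\le1/2\}$.

If $x\in\mathcal K$, then $\langle u,x\rangle^2\le2\ell(x)\|u\|_W^2$ for all $u$. Hence $x$ lies in the range of $W$, and $\|W^{+/2}x\|^2\le2\ell(x)$. For $i$ in the second half, put $v_i=\mathbf 1_{\mathcal K}(X_i)W^{+/2}X_i$. Then

$$\sum_i\mathbb E\|v_i\|^2\le16(d+t),\qquad\psi\big(X_i,\langle W^{1/2}u,v_i\rangle\big)=\mathbf 1_{\mathcal K}(X_i)\psi_u(X_i).$$

Apply Lemma 3. Except with probability $e^{-t}$, the centered sum of $\mathbf 1_{\mathcal K}\psi_u$ over the second half is at most

$$\lambda\big(\|u\|_W^2+\Gamma(u)/2\big)+C(d+t)/\lambda$$

in absolute value, for all $u$.

Next, $\frac N2P(\mathcal K^c)\le16(d+t)$ by Markov's inequality. By Lemma 2, except with probability $e^{-t}$, at most $C(d+t)$ points of the second half fall outside $\mathcal K$. Since $|\psi|\le1$, the centered sum of $\mathbf 1_{\mathcal K^c}\psi_u$ is then at most $C(d+t)$ in absolute value, for all $u$.

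Exchange the two halves and add the results. With probability at least $1-6e^{-t}$,

$$N|(P-P_N)\psi_u|\le\lambda\big(\|u\|_V^2+\Gamma(u)\big)+C(d+t)/\lambda\qquad\text{for all }u.\tag{9}$$

To eliminate $\Gamma$, apply (9) to $\frac12\min\{1,z^2\}$ with $\lambda=1/4$. This gives

$$\tfrac12\Gamma(u)\le\tfrac12\|u\|_V^2+\tfrac14\big(\|u\|_V^2+\Gamma(u)\big)+C(d+t),$$

so $\Gamma(u)\le3\|u\|_V^2+C(d+t)$. Finally, apply (9) to the given $\psi$ with $\lambda/4$ in place of $\lambda$, and substitute this bound. ∎

### Step 3: One candidate is good

**Lemma 6.** *Let $\tau\ge m$ and $k\ge3$. Take $2k$ blocks of even size $b$, and let $N=kb$. There is an event of probability at least $1-2e^{-k/4}$, determined by the clean data and the variables $B_i$ in these blocks, on which some union $S$ of $k$ blocks satisfies*

$$R(f_S)-R^*\le C\tau^2\big((d+k)/N+\varepsilon\big).$$

*Proof.* Rescale so that $\tau=1$. For real $z$ and $|f|\le1$,

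$$(z-f)^2=([z]-f)^2+2(1-f\operatorname{sgn}z)\,o(z)+o(z)^2,\tag{10}$$

and the middle term is nonnegative. Put $\chi=2(1-f^*\operatorname{sgn}g)\,o(g)$ and $\Theta=P\,o(g)^2<\infty$. Then $0\le\chi\le4o(g)$, and (10) gives

$$R^*=R([g])+P\chi+\Theta.\tag{11}$$

Call a block *benign* if its average of $\chi+\eta\,o(g)^2$ is at most $P\chi+\Theta+64/b$. By Markov's inequality, the block average of $\eta\,o(g)^2$ exceeds $8\eta\Theta=\Theta/2$ with probability at most $1/8$. Since $\operatorname{Var}\chi\le16\Theta$, Chebyshev's inequality shows that the block average of $\chi$ exceeds $P\chi+\sqrt{128\Theta/b}$ with probability at most $1/8$. Moreover, $\sqrt{128\Theta/b}\le\Theta/2+64/b$.

Each block is therefore benign with probability at least $3/4$. By Hoeffding's inequality, at least $k$ blocks are benign except with probability $e^{-k/4}$.

Now define

$$h(x,z)=([g(x)+z]-f^*(x))^2-([g(x)]-f^*(x))^2.$$

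The function $h/4$ is admissible. For each of the at most $4^k$ unions of $k$ blocks, apply Lemma 1 to $h/4$ with $\lambda=\eta/16$, and apply Lemma 4. Take $t=3k$ in both. The total failure probability is at most $15\cdot4^ke^{-3k}\le e^{-k/4}$.

On the resulting event, let $S$ be a union of $k$ benign blocks. Put $u=\hat\beta-\beta^*$ and $s=d+3k+\varepsilon N$. Strong convexity gives

$$\mathcal L(\hat\beta)-1\le\mathcal L\Big(\frac{\hat\beta+\beta^*}2\Big)\le\frac{\mathcal L(\hat\beta)+\mathcal L(\beta^*)}2-\frac\eta4\|u\|_V^2.$$

Hence $\mathcal L(\hat\beta)-\mathcal L(\beta^*)\le2-\frac\eta2\|u\|_V^2$. Up to a constant that does not depend on $\beta$,

$$\mathcal L(\beta)=\sum_{i\in S}\Big(\big(\langle\beta,X_i\rangle-f^*(X_i)\big)^2-(1-\eta)\,o(\langle\beta,X_i\rangle)^2\Big)-2\langle\beta,\zeta\rangle.$$

Expand each square using (10). At $\hat\beta$, discard the nonnegative terms that involve $o$. At $\beta^*$, bound these terms using the benign blocks. We obtain

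$$NP_Nh_u\le N(P\chi+\Theta)+64k+2+2\langle u,\zeta\rangle-\frac\eta2\|u\|_V^2.$$

Lemma 4 gives $2\langle u,\zeta\rangle\le\frac\eta4\|u\|_V^2+Cs$. Lemma 1 gives $N(P-P_N)h_u\le\frac\eta4\|u\|_V^2+Cs$. The terms in $\|u\|_V^2$ cancel, leaving

$$R(f_S)-R([g])=Ph_u\le P\chi+\Theta+Cs/N.$$

The claim follows from (11). ∎

### Step 4: Aggregation

**Lemma 7.** *Let the candidates be fixed, and let $r_1\le c$. With probability at least $1-\delta/2$, the output of `AGG` satisfies*

$$R(\hat f)\le\min_i\big\{R(f_i)+Cr_1(m^2+\tau_i^2)\big\}.$$

*Proof.* Write $R_i=R(f_i)$ and $\Delta_{ij}=P(f_i-f_j)^2$. The clean loss difference $(f_i-f_j)(f_i+f_j-2Y)$ has mean $R_i-R_j$. By Assumption 1, its second moment is at most $\Delta_{ij}(\tau_i+\tau_j+2m)^2$.

Apply Theorem 1 and Lemma 2 to every pair. Except with probability $3M^2\delta_1\le\delta/2$, we have for all $i,j$

$$|\hat D_{ij}-(R_i-R_j)|\le C\sqrt{r_1\Delta_{ij}}\,(\tau_i+\tau_j+2m)\le\tfrac1{80}\Delta_{ij}+Cr_1(\tau_i^2+\tau_j^2+m^2),$$

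$$\hat\Delta_{ij}\le2\Delta_{ij}+2r_1(\tau_i^2+\tau_j^2),\qquad\Delta_{ij}\le2\hat\Delta_{ij}+4r_1(\tau_i^2+\tau_j^2).$$

For $c_1$ large enough, it follows that $\hat\Delta_{ij}\le2\Delta_{ij}+\pi_i+\pi_j$. It also follows that the true risks are feasible in (5) with $\hat e=Cr_1m^2$. The optimal solution of (5) therefore satisfies, with $e=2Cr_1m^2$,

$$|(\hat R_i-\hat R_j)-(R_i-R_j)|\le\tfrac1{20}\hat\Delta_{ij}+\tfrac12(\pi_i+\pi_j)+e.$$

Denote $i_1$ and $i_2$ by $1$ and $2$, and let $0$ denote any candidate. The two selection rules give

$$R_1-R_0\le\tfrac32\pi_0-\tfrac12\pi_1+\tfrac1{20}\hat\Delta_{10}+e,$$

$$R_2-R_0\le\tfrac32\pi_0-\tfrac12\pi_2+\tfrac3{20}(\hat\Delta_{12}-\hat\Delta_{10})+\tfrac1{20}\hat\Delta_{20}+e.$$

Add these inequalities and use $\hat\Delta_{20}\le2\hat\Delta_{12}+2\hat\Delta_{10}$. The terms in $\hat\Delta_{10}$ cancel, so

$$R_1+R_2-2R_0\le3\pi_0+2e+\tfrac14\hat\Delta_{12}-\tfrac12(\pi_1+\pi_2)\le3\pi_0+2e+\tfrac12\Delta_{12}.$$

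Since $2R(\hat f)=R_1+R_2-\frac12\Delta_{12}$, we conclude that $R(\hat f)\le R_0+\frac32\pi_0+e$. ∎

**Proof of Theorem 2.** In Algorithm 1 we have $N\ge cn$ and $2e^{-k/4}\le\delta/4$. By Lemma 6, some candidate satisfies (6) except with probability $\delta/4$.

The adversary does not see the future. The candidates are therefore independent of the clean validation data and its variables $B_i$, and Lemma 7 applies conditionally on them. Since $M\le4^k$, we have $r_1\le\varepsilon+C\log(4/\delta)/n$. This proves (6).

For each candidate, the algorithm solves one semidefinite program to additive accuracy $1$ and takes $O(\log n)$ steps of (4). It then computes $M^2$ trimmed means and solves one linear program. This gives the stated running time. ∎

**Proof of Corollary 1.** Let $H=\lceil\log(4/\delta)/\log n\rceil$. Divide the training part into $H$ equal groups. Run steps 2 and 3 within each group, with $k=\lceil4\log(4/\delta)/H\rceil+3$.

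The events of Lemma 6 are independent across groups, and each fails with probability at most $2e^{-k/4}\le(\delta/4)^{1/H}$. So, except with probability $\delta/4$, some candidate has excess risk at most $Cm^2(H(d+k)/n+\varepsilon)$. Here $H(d+k)\le C(Hd+\log(4/\delta))$.

There are $M\le H4^k=n^{O(1)}$ candidates, and $\log M\le C(H+\log(4/\delta))$. Lemma 7 completes the proof. ∎

## D Proof of Theorem 3

It suffices to prove the bound separately for each of the three terms.

**The terms $\varepsilon$ and $\log(1/\delta)/n$.** Let $X=e_1$ always. Under $P_0$, let $Y=0$. Under $P_1$, let $Y=m/\sqrt p$ with probability $p$, and $Y=0$ otherwise. Both laws satisfy Assumption 1, and their means differ by $m\sqrt p$. Every prediction has excess risk at least $m^2p/4$ under one of them.

First take $p=\varepsilon>0$. Let the adversary report $m/\sqrt p$ under $P_0$ and the clean response under $P_1$. The observations then have the same law in both cases. In one case, the estimator fails with probability at least $1/2$.

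Next take $p=\min\{1/2,\log(1/(2\delta))/(2n)\}$, with an adversary that changes nothing. All responses are zero with probability $1$ under $P_0$, and with probability at least $e^{-2pn}\ge2\delta$ under $P_1$. In one case, the estimator fails with probability at least $\delta$.

**The term $d/n$.** Let $p=1/(4\max\{n,d\})$. Let $X=e_j$ with probability $p$ for each $j\le d$, and $X=0$ otherwise. Let $Y=m\langle\sigma,X\rangle$, where $\sigma$ is uniform on $\{\pm1\}^d$. Then $R^*=0$.

Each $e_j$ appears in the sample with probability at most $1/4$. With probability at least $1/2$, at least $d/2$ of them are therefore unseen. Given the data, the unseen signs are independent and uniform. With conditional probability at least $1/2$, the prediction errs by at least $m$ on at least half of them. The excess risk is thus at least $m^2pd/4$ with probability at least $1/4$. The same holds for some fixed $\sigma$. ∎

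## E Proof of Theorem 4

Let $p=\mathbb P(|Y|>m/\sqrt{n_0})$. We show that, except with probability $\delta/2$, some candidate with bound at most $2m$ satisfies (6).

**Case I: $n_0p\le8\kappa$.** Conditional Cauchy–Schwarz gives

$$|f^*(X)|\le m/\sqrt{n_0}+m\,\mathbb P\big(|Y|>m/\sqrt{n_0}\ \big|\ X\big)^{1/2}.$$

Hence $R(0)-R^*\le P(f^*)^2\le2m^2(1+8\kappa)/n_0$. The zero function is the required candidate.

**Case II: $n_0p>8\kappa$.** We apply Lemma 2 three times to the pilot part, with total failure probability $3e^{-t}=\delta/4$.

At most $2\varepsilon n_0+t$ responses are corrupted. Since $\mathbb P(|Y|>m\sqrt{n_0})\le1/n_0$, at most $2+t$ clean responses exceed $m\sqrt{n_0}$ in absolute value. These two counts sum to less than $\kappa$, so $q\le m\sqrt{n_0}$.

The number of uncorrupted responses that exceed $m/\sqrt{n_0}$ in absolute value has mean greater than $4\kappa$. It is therefore at least $2\kappa-t\ge\kappa$, so $q>m/\sqrt{n_0}$.

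The grid thus contains a scale $\tau\in[m,2m)$. This scale is independent of the clean training data and its variables $B_i$. Lemma 6, applied at this scale, supplies the required candidate except with probability $\delta/4$.

In both cases $M\le C4^k\log n$, so

$$r_1\le\varepsilon+C\,\frac{\log(4/\delta)+\log\log(3n)}n.$$

Lemma 7 completes the proof. ∎

## F Proof of Theorem 5

Suppose such a learner exists. We construct a distinguisher for every sufficiently large constant $K$, contradicting Assumption 2.

**Step 1. Parity is linear on most inputs.** This step follows Daniely (2016). Let $D=\lfloor K/8\rfloor$. Map an XOR sample to the vector $X$ with coordinates

$$X_{T,(j_l)}=\prod_{l\in T}a_l\mathbf 1\{i_l=j_l\},\qquad T\subseteq[K],\quad|T|\le D,\quad(j_l)\in[J]^T.$$

Its dimension satisfies $J\le d\le2^KJ^D$. Fix $\sigma$, and let $Q$ be the law of $(X,Y)$ in the planted case. The variables $w_l=a_l\sigma_{i_l}$ are independent uniform signs. Every polynomial of degree at most $D$ in these variables is a linear function of $X$.

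The product $\prod_lw_l$ is a function of $W=\sum_lw_l$. The possible values of $W$ are spaced by $2$, so at most $D+1$ of them lie in $[-D,D]$. Lagrange interpolation gives a polynomial $F$ of degree at most $D$ such that $F(W)=\prod_lw_l$ outside the event $\mathcal B=\{|W|>D\}$.

Each Lagrange basis polynomial is bounded by $K^D$ on $[-K,K]$, so $|F(W)|\le\Lambda:=K^{D+1}$. Hoeffding's inequality gives $Q(\mathcal B)\le\gamma:=2e^{-D^2/(2K)}$. Take $K$ large enough that $\gamma\le1/100$ and $6\gamma\log\Lambda\le\alpha/2$.

**Step 2. A reweighted law with a good linear predictor.** Let $P$ have density proportional to $\mathbf 1_{\mathcal B^c}+\Lambda^{-2}\mathbf 1_{\mathcal B}$ with respect to $Q$. The normalizing constant lies in $[1-\gamma,1]$. Outside $\mathcal B$, the predictor $F(W)$ has conditional squared error $0.4$. On $\mathcal B$, its squared error is at most $4\Lambda^2$. Hence

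$$R_P^*\le\frac{0.4+4\gamma}{1-\gamma}\le\frac12.$$

Moreover, $dQ/dP\le1$ on $\mathcal B^c$ and $dQ/dP\le\Lambda^2$ on $\mathcal B$.

**Step 3. Change of measure.** Let $\mathcal E$ be the event that $R_P(\hat f)>0.6$. Under $P^n$, the learner's guarantee gives $\mathcal E$ probability at most $e^{-\alpha n}$.

Under $Q^n$, Lemma 2 shows that at most $3\gamma n$ samples lie in $\mathcal B$, except with probability $e^{-\gamma n}$. On such samples, $dQ^n/dP^n\le\Lambda^{6\gamma n}$. Therefore

$$Q^n(\mathcal E)\le e^{-\gamma n}+\Lambda^{6\gamma n}e^{-\alpha n}\le e^{-\gamma n}+e^{-\alpha n/2},$$

which tends to zero as $J\to\infty$. Since $|Y|=1$, clipping does not increase the risk. Outside $\mathcal E$ we thus have

$$R_Q([\hat f])\le R_P([\hat f])+4\gamma\le0.64.$$

**Step 4. The distinguisher.** Train the learner on $n=\lceil d/\alpha\rceil$ samples. Compute the average squared error of $[\hat f]$ on $J$ further samples, and declare the planted case if it is below $0.8$.

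In the null case, every predictor has risk at least $1$. The losses lie in $[0,4]$, so by Hoeffding's inequality and Step 3 the test errs with probability tending to zero in both cases. It runs in time $\mathrm{poly}(J)$, and for large $J$ it uses $n+J\le J^{K/4}$ samples. This contradicts Assumption 2. ∎
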